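# Outlier Robust Seeding for Clusters of Unequal Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-means objective fits clusters that share one variance. If every cluster has its own variance, maximum likelihood asks us to minimize the *geometric* mean of the cluster variances, in place of their arithmetic mean. An optimal $k$-means solution can be arbitrarily bad for this objective. To our knowledge, no polynomial-time constant-factor approximation was known for it, even without outliers.

We give a deterministic polynomial-time $O(1)$-approximation for arbitrary inputs in any dimension. It discards exactly the prescribed number $z$ of outliers and uses $k+O(\log k)$ clusters. It yields a mixture of spherical Gaussians whose trimmed log-likelihood is within $O(d+\log k)$ per point of the best mixture with $k$ components. A variant for $z\le n/2$ uses only $k$ clusters, discards at most $\epsilon n$ additional points, and has running time with leading term $O(ndk)$. Some constant loss is necessary unless P = NP, even with $(1+\epsilon_0)k$ clusters for a fixed $\epsilon_0>0$.

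## 1 Introduction

Let $X\subseteq\mathbb R^d$ consist of $n$ points, let $k\ge1$ and $0\le z<n$ be integers, and put $m=n-z$. A *clustering* is a family $\mathcal A$ of disjoint nonempty subsets of $X$. The points it leaves uncovered are its outliers. For a cluster $A$ with mean $\mu(A)$, write
$$\operatorname{var}(A)=\frac1{|A|}\sum_{x\in A}\|x-\mu(A)\|^2 .$$
In $k$-means with outliers, we cover $m$ points by at most $k$ clusters and minimize $\sum_A|A|\operatorname{var}(A)$. This is maximum-likelihood classification by spherical Gaussians of a common variance. The usual practice is to run Lloyd's method from a good seeding, whose guarantee the final solution inherits [AV07].

Discarding points protects this objective from outliers. It does not protect it from a single diffuse cluster, whose cost can hide all the structure in the tighter ones. The standard statistical remedy gives each cluster its own variance. Maximizing the classification likelihood then means minimizing $\sum_A|A|\log\operatorname{var}(A)$, the criterion of Banfield and Raftery [BR93]. Singletons make this criterion unbounded, so we take a floor $v_0>0$ as part of the input and set $v(A)=\max\{v_0,\operatorname{var}(A)\}$. The cost of a clustering is
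$$\rho(\mathcal A)=\Big(\prod_{A\in\mathcal A}v(A)^{|A|}\Big)^{1/\sum_{A\in\mathcal A}|A|}.\tag{1}$$
Let $\mathrm{OPT}$ be the least cost of a clustering that has at most $k$ clusters and covers $m$ points.

***Problem statement:*** *Find, in polynomial time, a clustering of cost $O(\mathrm{OPT})$ with no assumption on separation, cluster sizes, variances or outliers.*

**$D^2$-sampling and unequal variances.** Put half of the points on the vertices of a regular simplex of side $1$. Far from it, put two equal groups of coincident points at a tiny distance $\eta$ from each other. Let $k=3$ and $z=0$. The three natural clusters have cost $O(\sqrt{v_0})$. However, $k$-means gains a constant by splitting the simplex and only $O(n\eta^2)$ by separating the two groups. So the optimal $k$-means solution keeps the groups together, and $D^2$-sampling almost always does the same. As $v_0\to0$, their approximation ratio for (1) grows without bound.

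## 2 Our results

Our main result, Theorem 1, is a constant-factor approximation for (1) with exactly $z$ outliers and $k+O(\log k)$ clusters. The factor is independent of $n,d,k,z$ and of how much the variances differ.

Corollary 6 turns this clustering into a Gaussian mixture. When $d\ge\log k$, its trimmed log-likelihood is within an additive constant per coordinate of the best $k$-component spherical mixture. Any refinement that never lowers this likelihood, such as trimmed EM, inherits the guarantee.

The extra clusters can be removed in two ways (Theorem 7). One discards $\epsilon m$ more points. The other keeps both $k$ and $z$ exact. If $\operatorname{diam}(X)^2/v_0$ is polynomial in $n$, the second takes polynomial time once $k$ exceeds a constant multiple of $\log n\log\log n$, and quasi-polynomial time for every $k$. We do not obtain polynomial time with both constraints exact on all inputs.

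Theorem 8 gives the fast variant, and Theorem 9 rules out an approximation scheme. We have not optimized constants, and we report no experiments.

## 3 Related work

Much is known about learning Gaussian mixtures from data that such a mixture actually generated, for example [MV10]. Here the input is arbitrary and the benchmark is the best fit to it. Exact likelihood maximization is NP-hard in this setting [TD18].

### 3.1 Algorithms with theoretical guarantee

Arora and Kannan [AK05] give a constant-factor approximation for fitting spherical Gaussians of *equal* variance. Blömer, Brauer and Bujna [BBB16] allow unequal variances, for restricted instances and in time exponential in $k$. These are the closest results we know.

Approximation algorithms for clustering with outliers begin with Charikar et al. [CKMN01]. For $k$-means with exact $k$ and $z$, the factor $53.002+\epsilon$ of [KLS18] was recently improved to $9+\epsilon$ [Comb26]. Clusters of different scales also occur in non-uniform $k$-center [CGK20]; see [BP26] for recent progress. There the radii are prescribed and the objective is a maximum, whereas we must choose the scales.

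### 3.2 Heuristics without approximation guarantee

EM [DLR77], trimmed likelihood [NFDN07] and TCLUST [GGMM08] fit clusters of unequal variance by local improvement. TCLUST prevents degeneracy by bounding variance ratios, where we use a floor. None of these methods has a worst-case approximation guarantee.

### 3.3 Fast seeding with theoretical guarantee

Bhaskara et al. [BVX19] make $D^2$-sampling robust by capping the sampling weights. Grunau and Rozhoň [GR22] add local search and reach $(1+\epsilon)z$ outliers. Deshpande and Pratap [DP23], whose paper prompted this work, propose a cap that needs no estimate of the optimum. All three concern the $k$-means objective, and we use none of their guarantees. In general metrics, an exact outlier count needs $\Omega(z^2)$ distance queries [GR22], so we treat exactness and speed separately.

| Result | Variances | Factor | Clusters | Outliers | Time |
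|---|---|---|---|---|---|
| Theorem 1 | unequal | $O(1)$ | $k+O(\log k)$ | $z$ | polynomial |
| Theorem 8 | unequal | $O(1)$ | $k$ | $z+\epsilon m$ | $O(ndk)$ + work on a sample |
| [Comb26] | equal | $9+\epsilon$ | $k$ | $z$ | polynomial |
| [GR22] | equal | $O(1/\epsilon)$ | $k$ | $(1+\epsilon)z$ | $\tilde O(ndk/\epsilon)$ |
| [BVX19] | equal | $O(\log k)$ | $k$ | $O(z\log k)$ | $\tilde O(ndk)$ |

*Table 1: "Unequal" refers to objective (1) and "equal" to $k$-means.*

## 4 Seeding algorithm for clusters of unequal variance and its analysis

The input is rational, repeated points are allowed, and $\log$ has base $2$. Dividing all squared distances by $v_0$, we assume $v_0=1$. Fix an integer $L\ge2$ with $\operatorname{diam}(X)^2\le2^L$. The distances from any one point give such an $L$ within an additive constant of the smallest. Thus $L$ is polynomial in the input length, and $0\le\log v(A)\le L$ for every cluster $A$.

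A *seed* is a pair $f=(c_f,\ell_f)$ with center $c_f\in X$ and *level* $\ell_f\in\{0,\dots,L\}$. For $\beta>0$, put
$$q(x,f)=\frac{\|x-c_f\|^2}{2^{\ell_f}},\qquad h_\beta(x,f)=\ell_f+\beta\,q(x,f).$$
A *solution* $\sigma$ consists of a set $S$ of seeds and numbers $a_{xf}\ge0$, for $x\in X$ and $f\in S$, with $\sum_fa_{xf}\le1$ for each $x$. It is *integral* if every $a_{xf}\in\{0,1\}$. Define
$$\operatorname{size}(\sigma)=|S|,\qquad \operatorname{mass}(\sigma)=\sum_{x,f}a_{xf},\qquad \operatorname{cost}_\beta(\sigma)=\sum_{x,f}a_{xf}\,h_\beta(x,f).$$
Let $V$ be the least $\operatorname{cost}_1$ of an integral solution of size at most $k$ and mass $m$.

> **Algorithm 1: Seeding for clusters of unequal variance.**
>
> **Input:** $X,k,z,v_0$.
>
> 1. Compute solutions $\sigma_1,\sigma_2,\sigma_3$ and weights $\theta_1\ge\theta_2\ge\theta_3$ by Lemma 4.
> 2. Blend $\sigma_1$ with $\sigma_2$ by Lemma 5, using $\theta=\theta_2/(\theta_1+\theta_2)$ and $\beta=1/63$.
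> 3. Blend the result with $\sigma_3$, using $\theta=\theta_3$ and $\beta=1/441$.
> 4. Assign each point to the resulting seed that minimizes $h_{1/441}$, and discard the $z$ most expensive points.
>
> **Output:** the nonempty clusters of these seeds.

**Overview of analysis techniques.** The sum of the levels is essentially the logarithm of our objective. We can therefore lose a constant factor on the $q$-terms, but only an additive $O(m)$ on the levels. Every step below respects this distinction.

We first put prices on seeds and outliers and adapt the primal–dual method of Jain and Vazirani [JV01]. Penalties are handled as in [CKMN01], and larger scales are preferred in pruning, as in [CP04]. A standard use of the ellipsoid method, as in [CV02], then gives three solutions that meet both constraints on average.

The main step blends two solutions. As in bi-point rounding [JV01, LS16], each seed has a substitute in the other solution. Here a substitute must have at least the same level, and the resulting forest can be deep. We cut it at centroids. A basic solution leaves only two pieces fractional, an idea used for outliers in [KLS18], so $O(\log k)$ cuts suffice.

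**Theorem 1.** *Algorithm 1 runs in deterministic polynomial time. It returns at most $k+8\log k+39$ clusters that cover exactly $n-z$ points and have cost at most $9000\cdot\mathrm{OPT}$.*

The first lemma translates between clusterings and solutions.

**Lemma 2.**

1. *A clustering $\mathcal A$ with $r$ clusters on $m'$ points gives an integral solution of size at most $r$, mass $m'$ and $\operatorname{cost}_1\le m'(\log\rho(\mathcal A)+3)$. In particular, $V\le m(\log\mathrm{OPT}+3)$.*
2. *Let $0<\beta\le1$, and let $\sigma$ have integer mass $m'\ge1$. Assign each point to its cheapest seed of $\sigma$ under $h_\beta$, and keep the $m'$ cheapest points. The resulting clustering satisfies $\log\rho\le\operatorname{cost}_\beta(\sigma)/m'+\log(1/\beta)$. This holds even if the centers lie outside the point set.*

*Proof.* For a cluster $A$, the average over $c\in A$ of $\sum_{x\in A}\|x-c\|^2$ is $2|A|\operatorname{var}(A)$. Take the best $c$ and the level $\lceil\log v(A)\rceil$. This seed serves $A$ at cost at most $|A|(\log v(A)+1+2)$, which proves the first part.

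In the second part, the stated assignment has the least $\operatorname{cost}_\beta$ among all assignments of mass $m'$ to these seeds. Let $A$ be the cluster of a seed $f$, and let $\bar q$ be the average of $q(x,f)$ over $A$. Then $v(A)\le2^{\ell_f}\max\{1,\bar q\}$. Since $\log y\le y$ for $y>0$ and $\beta\le1$,
$$\log v(A)\le\ell_f+\beta\bar q+\log(1/\beta).$$
Multiply by $|A|$ and sum over the clusters. ∎

Next we replace the two constraints by prices. Write
$$\mathcal L(\sigma;\lambda,\omega)=\operatorname{cost}_{1/9}(\sigma)-\tfrac13\operatorname{mass}(\sigma)+\lambda\big(\operatorname{size}(\sigma)-k\big)+\omega\big(m-\operatorname{mass}(\sigma)\big).$$

**Lemma 3.** *Given rationals $\lambda\ge0$ and $\omega$, we can find in polynomial time an integral solution $\sigma$ with $\mathcal L(\sigma;\lambda,\omega)\le V$.*

*Proof.* If $\omega<0$, the empty solution works. Otherwise, run a clock $t$ from $0$ to $\omega$. Each point $x$ has a value $\alpha_x$, which equals $t$ until $x$ stops. A seed $f$ becomes *tight* at the first time $t_f$ when
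$$\sum_x\big(\alpha_x-h_1(x,f)\big)_+=\lambda.\tag{2}$$
A point $x$ stops as soon as $t\ge h_1(x,f)$ for some tight $f$, and one such $f$ is its *witness*. Points that have not stopped after all events at time $\omega$ have $\alpha_x=\omega$ and no witness. There are polynomially many events.

The left side of (2) never grows once $f$ is tight. So it is at most $\lambda$ for every seed, with equality for tight seeds. Also $\alpha_x\le\omega$ for every $x$. Applying these bounds to the solution that defines $V$ gives
$$\sum_x\alpha_x\le V+\lambda k+\omega z.\tag{3}$$

Say that $y$ *pays* $f$ if $\alpha_y>h_1(y,f)$. If $y$ pays a tight seed $f$, then $y$ stops with a witness by time $\max\{t_f,h_1(y,f)\}$, and hence $\alpha_y\le t_f$.

Scan the tight seeds in nonincreasing order of level. Keep $f$ unless some point pays both $f$ and a seed already kept. Each point then pays at most one kept seed. Points without a witness are outliers, and the others are assigned as follows.

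- If $x$ pays a kept seed $g$, assign it to $g$. Its cost $h_{1/9}(x,g)$ plus its payment $\alpha_x-h_1(x,g)$ is at most $\alpha_x$.
- Otherwise, if its witness is kept, assign it there, at cost at most $\alpha_x$.
- Otherwise, its witness $f$ shares a payer $y$ with a kept seed $g$, where $j=\ell_g-\ell_f\ge0$. Assign $x$ to $g$.

In the last case, $\ell_g<\alpha_y\le t_f\le\alpha_x$. Therefore
$$\|x-c_f\|^2,\ \|y-c_f\|^2\le2^{\ell_f}(\alpha_x-\ell_f),\qquad\|y-c_g\|^2\le2^{\ell_g}(\alpha_x-\ell_g).$$
The triangle inequality along $x,c_f,y,c_g$, followed by Cauchy–Schwarz, gives
$$q(x,g)\le3\Big(2\cdot2^{-j}(\alpha_x-\ell_g+j)+(\alpha_x-\ell_g)\Big)\le9(\alpha_x-\ell_g)+3,$$
because $j2^{-j}\le1/2$ for integers $j\ge0$. Thus $h_{1/9}(x,g)\le\alpha_x+1/3$.

The payments to each kept seed total $\lambda$. Summing over all points,
$$\operatorname{cost}_{1/9}(\sigma)+\lambda\operatorname{size}(\sigma)+\omega\big(n-\operatorname{mass}(\sigma)\big)\le\sum_x\alpha_x+\tfrac13\operatorname{mass}(\sigma).$$
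Together with (3), this proves the lemma. ∎

**Lemma 4.** *In polynomial time we can find integral solutions $\sigma_1,\sigma_2,\sigma_3$ and weights $\theta_1\ge\theta_2\ge\theta_3\ge0$ of sum $1$ such that*
$$\sum_i\theta_i\operatorname{size}(\sigma_i)\le k,\qquad\sum_i\theta_i\operatorname{mass}(\sigma_i)=m,\qquad\sum_i\theta_i\operatorname{cost}_{1/9}(\sigma_i)\le V+1+\frac m3.$$

*Proof.* For an integer $T$, consider this system in the variables $\lambda,\omega$:
$$\lambda\ge0,\qquad\mathcal L(\sigma;\lambda,\omega)\ge T\quad\text{for every integral }\sigma.$$
Each inequality has polynomial encoding length. Run the ellipsoid method, using Lemma 3 to look for a violated inequality. In polynomial time, it either reaches a point where this routine finds none, or collects a polynomial-size infeasible subsystem [GLS88]. By Lemma 3, the second outcome occurs whenever $T>V$.

Try $T=1,2,\dots$ until the second outcome occurs. Then $T\le V+1\le m(L+3)+1$. The maximum over $\lambda\ge0$ and $\omega$ of the minimum of $\mathcal L$ over the collected solutions is less than $T$. By LP duality, some distribution on these solutions has expected size at most $k$, expected mass $m$, and expected $\operatorname{cost}_{1/9}-\operatorname{mass}/3$ less than $T$. The LP for the best such distribution has three constraints besides nonnegativity. So a basic optimum uses at most three solutions. ∎

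The following lemma is the main step. It loses no factor on the levels.

**Lemma 5 (blending).** *Let $\sigma_0,\sigma_1$ be solutions, $0\le\theta\le1/2$, $\beta>0$, and $K=\max\{1,\operatorname{size}(\sigma_0)\}$. In polynomial time we can find a solution $\sigma$ with*
$$\begin{aligned}
\operatorname{mass}(\sigma)&=(1-\theta)\operatorname{mass}(\sigma_0)+\theta\operatorname{mass}(\sigma_1),\\
\operatorname{size}(\sigma)&\le(1-\theta)\operatorname{size}(\sigma_0)+\theta\operatorname{size}(\sigma_1)+4\log K+8,\\
\operatorname{cost}_\beta(\sigma)&\le(1-\theta)\operatorname{cost}_{7\beta}(\sigma_0)+\theta\operatorname{cost}_{7\beta}(\sigma_1).
\end{aligned}$$

*Proof.* Write $h=h_\beta$ and $\sigma_i=(S_i,a^i)$. By making copies, treat the two *sides* $S_0,S_1$ as disjoint.

*The forest.* Order $S_0\cup S_1$ by nondecreasing level, breaking ties arbitrarily. If $u$ has later seeds on the other side, let its parent $p(u)$ be one of them, $v$, that minimizes $\ell_v+2\beta q(c_u,v)$. The parent edges form a forest $H$, and every edge joins the two sides.

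Let $v$ be later than $u$ and on the other side. Both $v$ and $p(u)$ have level at least $\ell_u$. So for every point $x$,
$$\begin{aligned}
h(x,p(u))&\le\ell_{p(u)}+2\beta q(c_u,p(u))+2\beta q(x,u)\\
&\le\ell_v+2\beta q(c_u,v)+2\beta q(x,u)\\
&\le\ell_v+4\beta q(x,v)+6\beta q(x,u)\\
&\le h(x,v)+6\beta\big(q(x,u)+q(x,v)\big).
\end{aligned}\tag{4}$$

*Three affine functions.* Let $\bot$ mean unassigned, with $a^i_{x\bot}=1-\sum_fa^i_{xf}$ and $h(x,\bot)=0$. Split each point into *pieces* $(x,f_0,f_1)$, where $f_i\in S_i\cup\{\bot\}$, of weight $w=a^0_{xf_0}a^1_{xf_1}$. Ignore pieces with $f_0=f_1=\bot$. The *home* $u$ of a piece is the earlier of its two seeds, or its only seed.

For $y\in[0,1]^{S_0\cup S_1}$, think of a piece with home $u$ as following $\sigma_1$ with share $y_u$ and $\sigma_0$ with share $1-y_u$. Define
$$\begin{aligned}
N(y)&=\sum_{f\in S_0}(1-y_f)+\sum_{f\in S_1}y_f,\\
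M(y)&=\sum_{\text{pieces}}w\big((1-y_u)\mathbf 1[f_0\ne\bot]+y_u\mathbf 1[f_1\ne\bot]\big),\\
C(y)&=\sum_{\text{pieces}}w\big((1-y_u)h(x,f_0)+y_uh(x,f_1)\big)+6\beta\sum_{\substack{\text{pieces}\\f_0,f_1\ne\bot}}w\,y_{f_0}\big(q(x,f_0)+q(x,f_1)\big).
\end{aligned}$$
At $y\equiv\theta$, the values $N$ and $M$ are the averaged size and mass in the statement. Since $\theta\le1-\theta$, the value $C$ is at most the stated cost bound.

*Rounding.* Start from $y\equiv\theta$ and $W=\emptyset$. The *blocks* are the components of $H-W$ and the individual vertices of $W$. The vector $y$ stays constant on each block. Repeat the following round until every fractional coordinate lies in $W$.

1. Fix the blocks of value $0$ or $1$. Minimize $C$ over the values in $[0,1]$ of the other blocks, keeping $N$ and $M$ unchanged. Take a basic optimum, which has at most two fractional blocks.
2. In each fractional block outside $W$, choose a vertex whose removal leaves components that each have at most half of the block's $S_0$-vertices. Add it to $W$. Such a weighted centroid exists in every tree.

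A block split in round $j$ has at most $K/2^{j-1}$ vertices of $S_0$. A block with no such vertex is a single vertex, because every edge has an end in $S_0$. The process therefore ends within $\lfloor\log K\rfloor+2$ rounds, and $|W|\le2\log K+4$.

Open the seeds of $S_0$ with $y=0$, the seeds of $S_1$ with $y=1$, the seeds of $W$, and the parents of seeds of $W$. At most $N(y)+2|W|$ seeds are open, as required.

*Assignment.* Consider a piece with home $u$. Let $s$ be its share on the side of $u$, so $s=1-y_u$ if $u\in S_0$ and $s=y_u$ otherwise. If $s>0$, then $u$ is open, and we assign this share to $u$.

Suppose $s<1$, and let $v$ be the other entry of the piece. If $v=\bot$, leave the share $1-s$ unassigned. If $v$ is open, assign it to $v$. If $v$ is closed, assign it to $p(u)$.

The seed $p(u)$ is open in the last case. This is immediate if $u$ or $p(u)$ lies in $W$. Otherwise they lie on opposite sides in one integral block, and $s=0$, so $p(u)$ is open by its value of $y$.

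The assigned mass is $M(y)$. The first sum in $C(y)$ pays for the assignment, except for the excess from using $p(u)$ in place of $v$. By (4), that excess is at most $6\beta w(1-s)\big(q(x,f_0)+q(x,f_1)\big)$. If $f_0=u$, then $1-s=y_{f_0}$. If $f_0=v$, then $y_{f_0}=1$ because $v$ is closed. In both cases the second sum in $C(y)$ pays for the excess. Hence $\operatorname{cost}_\beta(\sigma)\le C(y)$, and $C$ never increased during rounding. ∎

*Proof of Theorem 1.* Since $\theta_1\ge1/3$, we have $\operatorname{size}(\sigma_1)\le3k$. Since $\theta_1+\theta_2\ge2/3$, the first blend has size at most $\frac32k+4\log(3k)+8\le16k$. The second blend $\sigma$ therefore has mass $m$ and size at most
$$k+\big(4\log(3k)+8\big)+\big(4\log(16k)+8\big)\le k+8\log k+39.$$
Two applications of Lemma 5, then Lemma 4 and Lemma 2(1), give
$$\operatorname{cost}_{1/441}(\sigma)\le\sum_i\theta_i\operatorname{cost}_{1/9}(\sigma_i)\le V+1+\frac m3\le m\Big(\log\mathrm{OPT}+\frac{13}3\Big).$$
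By Lemma 2(2), the output has cost at most $441\cdot2^{13/3}\,\mathrm{OPT}<9000\cdot\mathrm{OPT}$. ∎

## 5 Consequences and limits

### 5.1 Gaussian mixtures

For a density $p$, let $\Lambda(p)$ be the average of the $m$ largest values of $\ln p(x)$ over $x\in X$. A mixture is *admissible* if each component has the form $\mathcal N(\mu,\frac sdI)$ with its own $s\ge v_0$. Its means and mixing weights are arbitrary.

**Corollary 6.** *In polynomial time we can find an admissible mixture $\hat p$ with $r\le k+8\log k+39$ components such that $\Lambda(\hat p)\ge\Lambda(p)-6d-\ln r$ for every admissible $p$ with $k$ components.*

*Proof.* On a cluster $A$, the average negative log-density of $\mathcal N(\mu,\frac sdI)$ is at least
$$\frac d2\Big(\ln\frac{2\pi}d+\ln s+\frac{\operatorname{var}(A)}s\Big),$$
with equality at $\mu=\mu(A)$. For $s\ge v_0$, we have $\ln s+\operatorname{var}(A)/s\ge\ln v(A)$. At $s=v(A)$, the left side is at most $\ln v(A)+1$.

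A mixture density is at most its largest component density. Assigning each of the best $m$ points for $p$ to its densest component gives
$$\Lambda(p)\le-\frac d2\Big(\ln\frac{2\pi}d+\ln\mathrm{OPT}\Big).$$
Let $\hat p$ give weight $1/r$ to $\mathcal N(\mu(A),\frac{v(A)}dI)$ for each of the $r$ clusters of Theorem 1. Then
$$\Lambda(\hat p)\ge-\ln r-\frac d2\Big(\ln\frac{2\pi}d+\ln(9000\cdot\mathrm{OPT})+1\Big).$$
Finally, $(\ln9000+1)/2<6$. ∎

### 5.2 Using only $k$ clusters

**Theorem 7.**

1. *For fixed $0<\epsilon<1/2$, we can find in polynomial time at most $k$ clusters that cover at least $(1-\epsilon)m$ points and have cost at most $9000\cdot\mathrm{OPT}$.*
2. *We can find at most $k$ clusters that cover exactly $m$ points and have cost at most $18000\cdot\mathrm{OPT}$. The time is polynomial if $k\ge L(8\log k+40)$, and $(nL)^{O(L\log L)}$ times a polynomial otherwise.*

*Proof.* Trying all $(n(L+1))^k$ choices of $k$ seeds finds a solution of cost $V$. By Lemma 2, this gives an $8$-approximation with $k$ and $z$ exact. We use it when $k$ is small. Otherwise, run Algorithm 1, and let $b=8\log k+39$. We may assume that it returns $k+e$ clusters with $1\le e\le b$. In particular, $m>k$.

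(1) Use enumeration if $(4b+1)/k>\epsilon$, in which case $k$ is bounded in terms of $\epsilon$. Otherwise put $\eta=2b/k$.

Give each point of a cluster $A$ the *deviation* $\log v(A)-\log\rho$. The positive deviations and the absolute values of the negative ones have the same total $P$. Score each cluster by its fraction of the $m$ points plus its fraction of the negative deviation, taking the latter as $0$ if $P=0$. The scores sum to at most $2$. Delete the $e$ clusters of lowest score. This removes at most $\eta m$ points and at most $\eta P$ negative deviation.

Among the original points of positive deviation, also delete the $\lceil\eta m\rceil$ with the largest deviation, or all of them if there are fewer. Within a cluster, delete points farthest from its mean first. This removes at least $\eta P$ positive deviation and increases no cluster's variance.

The remaining deviations have a nonpositive sum, so $\rho$ has not increased. At most $2\eta m+1\le(4b+1)m/k\le\epsilon m$ points were deleted.

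(2) If $k<L(b+1)$, then $k=O(L\log L)$ and we enumerate. Otherwise, unite the $e+1$ smallest clusters. They contain at most $(b+1)m/k$ points, and $\log v$ rises by at most $L$ for each of them. So $\log\rho$ rises by at most $L(b+1)/k\le1$. ∎

### 5.3 Linear running time

**Theorem 8.** *Fix $0<\epsilon<1/2$ and let $z\le n/2$. With probability at least $1-1/n$, we can find at most $k$ clusters that cover at least $(1-\epsilon)m$ points and have cost at most $2^{22}\,\mathrm{OPT}$. This takes $O(ndk)$ arithmetic operations, plus time polynomial in $k$, $L$, $\log n$ and the encoding lengths of one point and of $v_0$.*

*Proof.* Assume $m\ge4/\epsilon$, since otherwise $n$ is bounded. Put $\eta=\epsilon/(8(L+21))$. For a set $S$ of at most $k$ seeds, let $h_S(x)=\min_{f\in S}h_1(x,f)$.

There are at most $(n+1)(n(L+1))^k$ sets of the form $\{x\in X:h_S(x)\le t\}$. Draw a multiset $Z$ of $\Theta(k\log(nL)/\eta^2)$ independent uniform points. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ the frequencies of every such set in $X$ and in $Z$ differ by at most $\eta$.

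Let $g_X(S,u)$ be the mean of $h_S$ over the cheapest fraction $u$ of $X$, and define $g_Z$ likewise. Both are nondecreasing in $u$. The $t$-quantile of $h_S$ in either set is at most its $(t+\eta)$-quantile in the other. Since $h_S\ge0$, integrating gives, for $u\ge1/4$,
$$g_Z(S,u-\eta)\le\frac u{u-\eta}\,g_X(S,u)\le(1+8\eta)\,g_X(S,u).\tag{5}$$
The same holds with $X$ and $Z$ exchanged. The factor $1+8\eta$ adds at most $1$ to any value that is at most $L+21$.

Let $u_0=m/n$. By Lemma 2 and (5), the sample has at most $k$ clusters on $\lfloor(u_0-\eta)|Z|\rfloor$ points with $\log\rho\le\log\mathrm{OPT}+4$. Apply Theorem 7(1) to this instance with parameter $\epsilon/2$. It covers a fraction $u_1\ge(1-\epsilon/2)(u_0-2\eta)\ge1/4$ of $Z$, with $\log\rho\le\log\mathrm{OPT}+18$.

Lemma 2(1) gives a set $S$ of at most $k$ seeds with $g_Z(S,u_1)\le\log\mathrm{OPT}+21$. Hence $g_X(S,u_1-\eta)\le\log\mathrm{OPT}+22$. In $O(ndk)$ operations, assign $X$ to $S$ and keep the cheapest
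$$\lfloor(u_1-\eta)n\rfloor\ge(1-\epsilon/2-6\eta)m-1\ge(1-\epsilon)m$$
points. Lemma 2(2) with $\beta=1$ bounds the cost. ∎

### 5.4 A constant loss is necessary

We use the following result [CC06]. For some $0<\delta\le1$, given a graph $G$ of maximum degree $3$ and an integer $\kappa$, it is NP-hard to distinguish vertex cover number at most $\kappa$ from vertex cover number above $(1+2\delta)\kappa$. The embedding of edges below is the one used for $k$-means in [ACKS15].

**Theorem 9.** *For some $\epsilon_0>0$, it is NP-hard to cover the data by at most $(1+\epsilon_0)k$ clusters of cost at most $(1+\epsilon_0)\mathrm{OPT}$, even when $z=0$.*

*Proof.* We may assume $|E(G)|\le3\kappa$. For a large constant $T$, replace each vertex by $T$ copies and each edge by a complete bipartite graph. Each new edge $uv$ gives the point $e_u+e_v$. Thus $n=T^2|E(G)|$. Set $k=T\kappa$ and $v_0=1$.

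A vertex cover of size $\kappa$ splits the new edges into at most $k$ stars. Each has variance at most $1$, so $\mathrm{OPT}=1$.

Now suppose every vertex cover is larger than $(1+2\delta)\kappa$, and take any partition into $r\le(1+\delta)k$ clusters. Let a cluster $A$ have $a$ edges and maximum degree $D_A$. With degrees taken in $A$,
$$\sum_u\deg(u)^2\le aD_A+\sum_{uv\in A}\min\{\deg u,\deg v\}\le aD_A+4a^{3/2}.$$
For the last step, edges with an end of degree at most $2\sqrt a$ contribute at most $2a^{3/2}$. The other edges join fewer than $\sqrt a$ vertices, so they contribute at most $\sqrt a\sum_u\deg u=2a^{3/2}$.

We have $\operatorname{var}(A)=2-a^{-2}\sum_u\deg(u)^2$, and $\log\max\{1,y\}\ge y-1$ for $y\le2$. Hence $a\log v(A)\ge a-D_A-4\sqrt a$, and
$$n\log\rho\ge n-\sum_AD_A-4\sqrt{rn}.$$

Let $U$ contain a vertex of maximum degree from each cluster. Then $n-\sum_AD_A$ is at least the number of new edges that miss $U$. Pick each vertex of $G$ independently, with probability equal to the fraction of its copies in $U$. In expectation at most $(1+\delta)\kappa$ vertices are picked. Adding one end of each uncovered edge gives a vertex cover, so at least $\delta\kappa$ edges are uncovered in expectation. Thus at least $\delta\kappa T^2\ge\delta n/3$ new edges miss $U$.

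Finally, $|E(G)|>\kappa$ gives $r/n\le2/T$. For large $T$, we obtain $\log\rho\ge\delta/3-4\sqrt{2/T}\ge\delta/4$. Any $\epsilon_0<\min\{\delta,2^{\delta/4}-1\}$ works. ∎

## 6 Concluding remarks and open questions

Likelihood-based clustering with a separate variance for each cluster admits a worst-case constant-factor guarantee, with an exact outlier count and $O(\log k)$ extra clusters. Three questions remain.

1. Can both $k$ and $z$ be kept exact in polynomial time on every input?
2. Can the term $\ln r$ in Corollary 6 be removed? It comes from the mixing weights and matters only when $d$ is small compared with $\log k$.
3. Is there a sampling rule, as simple as $D^2$-sampling, with a comparable guarantee and a small constant?
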